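# Necessary and Sufficient Conditions for Regularized Posteriors to Be Consistent under Every Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized posterior distribution of Florens and Simoni in a linear inverse problem with a known injective Hilbert–Schmidt operator, a nondegenerate Gaussian prior and noise of known trace-class covariance. At every true value of the parameter, we determine up to universal constants the largest risk over noise covariances of bounded norm and trace. No source, link or commutativity condition is needed.

For a noise covariance $\Sigma/n$ and regularization parameters $\alpha_n\to0$, we give a necessary and sufficient condition for consistency under every $\Sigma$. When it fails, inconsistency holds for a Baire-generic $\Sigma$. Arbitrarily small $\alpha_n$ are admissible exactly when the true value, centered at the prior mean, lies in the Reproducing Kernel Hilbert Space of the prior. Outside this space, some Gaussian noise makes the exact posterior converge to the prior mean. The regularized posterior is consistent for all true values, all $\Sigma$ and all commuting pairs of operator and prior if and only if $\liminf n^{2/3}\alpha_n>0$.

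JEL codes: C11, C14.
Keywords: Regularized Posterior, Posterior Consistency, Tikhonov Regularization, Baire Category.

## 1 Introduction

We consider the recovery of an element $x_*$ of a Hilbert space from the noisy functional equation

$$\hat Y=Kx_*+U, \tag{1}$$

where $K$ is compact and $U$ has covariance $\Sigma_n$. Under a Gaussian prior with mean $x_0$ and covariance $\Omega_0$, the posterior mean involves the unbounded inverse of $\Sigma_n+K\Omega_0K^*$. Florens and Simoni [6] add $\alpha_nI$ to this operator and call the result the *regularized posterior distribution*.

Their main result is Theorem 4 of the preliminary version of [6]. Let $T=K\Omega_0^{1/2}$ and suppose that $x_*-x_0=\Omega_0^{1/2}(T^*T)^{\beta/2}w$ with $0<\beta\le2$. Then the squared error of the regularized posterior mean is

$$\mathcal O_p\Big(\alpha_n^\beta+\frac{\|\Sigma_n\|^2}{\alpha_n^3}+\frac{\operatorname{tr}\Sigma_n}{\alpha_n}\Big). \tag{2}$$

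For $\Sigma_n=\Sigma/n$, this gives consistency under two restrictions. First, $x_*-x_0$ lies in a subset of the Reproducing Kernel Hilbert Space $\mathcal H(\Omega_0)$, an event of prior probability zero. Second, $n^{2/3}\alpha_n\to\infty$.

Later work obtains sharper rates by relating the noise to the operator and the prior. Knapik, van der Vaart and van Zanten (2011) [12] and Bochkina and Rodrigues [2] use a common eigenbasis. Agapiou, Larsson and Stuart (2013) [1], Florens and Simoni (2016) [7] and Mathé (2019) [15] use norm equivalences. In particular, [15] treats true values outside $\mathcal H(\Omega_0)$ when $\|\Sigma^{-1/2}Kx\|\asymp\|\psi(\Omega_0)x\|$. For white noise, see also Ray (2013) [17], Kekkonen, Lassas and Siltanen (2016) [10], Knapik and Salomond (2018) [11] and Gugushvili, van der Vaart and Yan (2020) [9].

The appeal of (2) is that only the size of $\Sigma_n$ enters. To our knowledge, neither the best bound of this kind nor a necessary and sufficient condition for consistency has been given. This paper provides both.

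Theorem 1 replaces (2) by a two-sided bound on the largest risk over covariances of bounded norm and trace, valid at every $x_*$. Theorem 2 characterizes the rates, and the consistency, that hold for every fixed $\Sigma$. It follows that the two restrictions of [6] serve the same purpose and that each is sharp when used alone. Inside $\mathcal H(\Omega_0)$, and only there, $\alpha_n$ may be arbitrarily small (Theorem 3). If $\alpha_n\gtrsim n^{-2/3}$, consistency reduces to convergence of the noise-free Tikhonov approximation, and this order cannot be lowered (Theorem 4). Our lower bounds concern the worst or a generic covariance. For a particular $\Sigma$, such as those in the papers above, the risk can be smaller.

Three borrowed ideas are central. In finite dimension, Chamberlain and Leamer (1976) [4] and Leamer (1982) [13] showed that posterior means sweep out an ellipsoid when the prior covariance varies between two bounds. We apply this device to the noise covariance. The use of Baire category to prove inconsistency goes back to Freedman (1965) [8], and the use of martingales to prove consistency to Doob (1949) [5].

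Section 2 describes the model and Section 3 gives the finite-sample bound. Section 4 contains the asymptotic analysis. Section 5 computes the thresholds when $K$ is linked to the prior and $\Sigma$ remains arbitrary. Longer proofs are in the Appendix.

## 2 The Model

Let $\mathcal X$ and $\mathcal Y$ be infinite-dimensional real separable Hilbert spaces. The following assumptions hold throughout.

**Assumption 1** *The operator $K:\mathcal X\to\mathcal Y$ is known, injective and Hilbert–Schmidt. The prior $\mu$ is Gaussian with mean $x_0$ and injective trace-class covariance $\Omega_0$.*

**Assumption 2** *The error $U$ has mean zero, $\mathbb E\|U\|^2<\infty$, and known covariance $\Sigma_n$.*

The error need not be Gaussian. We write

$$z=x_*-x_0,\qquad y=Kz,\qquad F=\Omega_0K^*,\qquad C=K\Omega_0K^*=TT^*.$$

On $\mathcal H(\Omega_0)=\mathcal R(\Omega_0^{1/2})$ we put $\|z\|_{\mathcal H}=\|\Omega_0^{-1/2}z\|$, and elsewhere $\|z\|_{\mathcal H}=\infty$. For a bounded positive operator $\Gamma$ on $\mathcal Y$ with bounded inverse, define

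$$R_\Gamma=(\Gamma+C)^{-1},\qquad A_\Gamma=FR_\Gamma,\qquad V_\Gamma=\Omega_0-FR_\Gamma F^*,$$

$$b_\Gamma=z-A_\Gamma y,\qquad N_\Gamma=\langle y,R_\Gamma y\rangle .$$

A scalar stands for the corresponding multiple of the identity. Expanding both sides shows that, for every bounded $A$,

$$(I-AK)\Omega_0(I-AK)^*+A\Gamma A^*=V_\Gamma+(A-A_\Gamma)(\Gamma+C)(A-A_\Gamma)^*. \tag{3}$$

### 2.1 The regularized posterior distribution

For $\alpha>0$ and $\Gamma=\alpha+\Sigma_n$, the regularized posterior $\mu_\alpha^{\mathcal F}$ is Gaussian with mean $\hat x=x_0+A_\Gamma(\hat Y-Kx_0)$ and covariance $V_\Gamma$. Since $\hat x-x_*=-b_\Gamma+A_\Gamma U$, its mean squared error and its posterior risk are

$$\mathcal M(\alpha,\Sigma_n)=\mathbb E\|\hat x-x_*\|^2=\|b_\Gamma\|^2+\operatorname{tr}(A_\Gamma\Sigma_nA_\Gamma^*),$$

$$\mathcal P(\alpha,\Sigma_n)=\mathbb E\int\|x-x_*\|^2\,d\mu_\alpha^{\mathcal F}(x)=\mathcal M(\alpha,\Sigma_n)+\operatorname{tr}V_\Gamma .$$

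**Definition 1** *The regularized posterior is consistent at $x_*$ if $\mu_{\alpha_n}^{\mathcal F}\{\|x-x_*\|>\epsilon\}\to0$ in probability under (1), for every $\epsilon>0$.*

We first collect some standard facts. Part (ii) contains the classical error bound of kriging.

**Lemma 1** *(i) $V_\Gamma$ increases and $N_\Gamma$ decreases with $\Gamma$. As $\alpha\downarrow0$, we have $\operatorname{tr}V_\alpha\to0$, $\alpha N_\alpha\to0$ and $N_\alpha\uparrow\|z\|^2_{\mathcal H}$.*

*(ii) $A_\Gamma\Gamma A_\Gamma^*\le V_\Gamma$ and $\|b_\Gamma\|^2\le\|z\|_{\mathcal H}^2\|V_\Gamma\|$.*

*(iii) If $\Sigma_n\le\Gamma_n$ and $\|\Gamma_n\|\to0$, the distribution built from $\Gamma_n$ is consistent at $x_*$ if and only if $b_{\Gamma_n}\to0$.*

*Proof:* (i) Inversion reverses the order of positive operators. We have $V_\alpha=\Omega_0^{1/2}\alpha(\alpha+T^*T)^{-1}\Omega_0^{1/2}$ with $T$ injective, so $\operatorname{tr}V_\alpha\to0$ by dominated convergence. Since $y\in\overline{\mathcal R(K)}=\mathcal N(C)^\perp$, we get $\alpha N_\alpha\to0$. The limit of $N_\alpha$ is finite exactly when $y\in\mathcal R(C^{1/2})=\mathcal R(T)$. As $K$ is injective, this means $z=\Omega_0^{1/2}u$, and the limit is then $\|u\|^2$.

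(ii) Take $A=A_\Gamma$ in (3). Each term on the left is at most $V_\Gamma$.

(iii) By (ii), the expected second moment of the distribution about the nonrandom point $x_*-b_{\Gamma_n}$ is at most $2\operatorname{tr}V_{\|\Gamma_n\|}$. This tends to zero. ∎

## 3 Effect of the Noise Covariance on the Solution

The noise covariance enters the bias as well as the variance. The next lemma measures both effects from above and from below.

**Lemma 2** *Let $\Lambda\ge0$ be bounded, $p=\|V_{\Gamma+\Lambda}-V_\Gamma\|$ and $q=N_\Gamma-N_{\Gamma+\Lambda}$.*

*(i) If $0\le\Sigma\le\Lambda$, then $\|b_{\Gamma+\Sigma}-b_\Gamma\|^2\le pq$.*

*(ii) Some $\Sigma$ of rank at most one with $0\le\Sigma\le\Lambda$ satisfies $\|b_{\Gamma+\Sigma}-b_\Gamma\|^2\ge pq/4$. Some such $\Sigma$ satisfies $\operatorname{tr}(V_{\Gamma+\Sigma}-V_\Gamma)\ge p$.*

*(iii) For every bounded $\Sigma\ge0$ there is $\Sigma'$ with $0\le\Sigma'\le\Sigma$ such that*

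$$\operatorname{tr}(A_{\Gamma+\Sigma}\Sigma A_{\Gamma+\Sigma}^*)\le\operatorname{tr}(V_{\Gamma+\Sigma}-V_\Gamma)\le4\operatorname{tr}(A_{\Gamma+\Sigma'}\Sigma'A_{\Gamma+\Sigma'}^*).$$

*Proof:* Put $D=R_\Gamma-R_{\Gamma+\Lambda}$, so that $p=\|FDF^*\|$ and $q=\langle y,Dy\rangle$. The map $\Sigma\mapsto E=R_\Gamma-R_{\Gamma+\Sigma}$ is a bijection from $\{0\le\Sigma\le\Lambda\}$ onto $\{0\le E\le D\}$. Its inverse is

$$\Sigma=(R_\Gamma-E)^{-1}-R_\Gamma^{-1}=(R_\Gamma-E)^{-1}ER_\Gamma^{-1},$$

so it preserves rank. Moreover, $b_{\Gamma+\Sigma}-b_\Gamma=FEy$ and $V_{\Gamma+\Sigma}-V_\Gamma=FEF^*$.

(i) We have $\|FEy\|^2\le\|FEF^*\|\langle y,Ey\rangle\le pq$.

(ii) Each claim is trivial when its right-hand side vanishes. Let $\varphi$ be a unit leading eigenvector of the compact operator $FDF^*$. Put $f=D^{1/2}F^*\varphi$ and $g=D^{1/2}y$, and choose the sign of $\varphi$ so that $\langle f,g\rangle\ge0$. Take $E=D^{1/2}(e\otimes e)D^{1/2}$ with $\|e\|=1$. If $e$ bisects the angle between $f$ and $g$, then

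$$\langle\varphi,FEy\rangle=\langle f,e\rangle\langle e,g\rangle=\tfrac12\big(\|f\|\|g\|+\langle f,g\rangle\big)\ge\tfrac12\sqrt{pq}.$$

If $e=f/\|f\|$, then $\langle\varphi,FEF^*\varphi\rangle=p$.

(iii) With $M=R_\Gamma^{1/2}\Sigma R_\Gamma^{1/2}$,

$$R_{\Gamma+\Sigma}\Sigma R_{\Gamma+\Sigma}=R_\Gamma^{1/2}M(I+M)^{-2}R_\Gamma^{1/2},\qquad R_\Gamma-R_{\Gamma+\Sigma}=R_\Gamma^{1/2}M(I+M)^{-1}R_\Gamma^{1/2}.$$

This gives the first inequality. For the second, let $\Sigma'$ correspond to $M'=\min(M,1)\le M$. Then $4M'(I+M')^{-2}\ge M'\ge M(I+M)^{-1}$. ∎

For $\tau>0$ and an integer $k\ge1$, consider the class

$$\mathcal S(\tau,k)=\{\Sigma\ge0:\ \|\Sigma\|\le\tau,\ \operatorname{tr}\Sigma\le k\tau\}.$$

Three quantities govern the risk over this class. The first is the noise-free Tikhonov bias $b_\alpha$. The other two are

$$\rho^2(\alpha,\tau)=\|V_{\alpha+\tau}-V_\alpha\|\,(N_\alpha-N_{\alpha+\tau}),$$

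$$v_k(\alpha,\tau)=\inf_A\Big\{\|(A-A_\alpha)(\alpha+C)^{1/2}\|_{HS}^2+\tau\sum_{j\le k}s_j(A)^2\Big\}.$$

Here $A$ ranges over Hilbert–Schmidt operators, and $s_j(A)$ are its singular values in decreasing order. The sum

$$\Phi_k(\alpha,\tau)=\|b_\alpha\|^2+\rho^2(\alpha,\tau)+v_k(\alpha,\tau)$$

is nondecreasing in $\tau$.

**Theorem 1** *For every $x_*\in\mathcal X$, all $\alpha,\tau>0$ and every $k\ge1$,*

$$\tfrac1{21}\Phi_k(\alpha,\tau)\le\sup_{\Sigma_n\in\mathcal S(\tau,k)}\mathcal M(\alpha,\Sigma_n)\le2\Phi_k(\alpha,\tau).$$

*The same inequalities hold with $\mathcal P(\alpha,\Sigma_n)-\operatorname{tr}V_\alpha$ in place of $\mathcal M(\alpha,\Sigma_n)$.*

*Proof:* Taking traces in (3) with $\Gamma=\alpha$ and with $\Gamma=\alpha+\Sigma$ gives

$$\operatorname{tr}(V_{\alpha+\Sigma}-V_\alpha)=\min_A\big\{\|(A-A_\alpha)(\alpha+C)^{1/2}\|_{HS}^2+\operatorname{tr}(A\Sigma A^*)\big\}.$$

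The expression in braces is convex and continuous in $A$. It is affine in $\Sigma$ and continuous on $\mathcal S(\tau,k)$ for the weak operator topology, in which this convex set is compact. Sion's minimax theorem [18] therefore lets us exchange $\max_\Sigma$ and $\inf_A$. By Ky Fan's maximum principle, the maximum of $\operatorname{tr}(A\Sigma A^*)$ over $\mathcal S(\tau,k)$ is $\tau\sum_{j\le k}s_j(A)^2$. Hence

$$v_k(\alpha,\tau)=\max_{\Sigma\in\mathcal S(\tau,k)}\operatorname{tr}(V_{\alpha+\Sigma}-V_\alpha). \tag{4}$$

Apply Lemma 2 with $\Gamma=\alpha$ and $\Lambda=\tau$. Parts (i) and (iii) give

$$\mathcal M\le\mathcal P-\operatorname{tr}V_\alpha\le2\|b_\alpha\|^2+2\rho^2+2v_k.$$

Let $m$ be the supremum of $\mathcal M$. The choice $\Sigma_n=0$ gives $\|b_\alpha\|^2\le m$. By part (ii), two members of the class have biases at distance at least $\rho/2$, so $\rho^2\le16m$. Part (iii) and (4) give $v_k\le4m$. Adding the three bounds yields $\Phi_k\le21m$. ∎

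By continuity, the suprema are unchanged if $\Sigma_n$ is required to be injective. To compare Theorem 1 with (2), note that spectral calculus gives

$$V_{\alpha+\tau}-V_\alpha\le\frac{\tau}{\alpha+\tau}V_{\alpha+\tau},\qquad N_\alpha-N_{\alpha+\tau}\le\frac\tau{\alpha+\tau}N_\alpha. \tag{5}$$

**Corollary 1** *If $z=\Omega_0^{1/2}(T^*T)^{\beta/2}w$ with $0\le\beta\le2$, and $\tau=\|\Sigma_n\|$, then*

$$\mathcal M(\alpha,\Sigma_n)\le2\|\Omega_0\|\|w\|^2\alpha^\beta+2\big(1+\|z\|_{\mathcal H}^2\big)\frac{\tau}{\alpha+\tau}\operatorname{tr}V_{\alpha+\tau}.$$

*Proof:* The identity $b_\alpha=\Omega_0^{1/2}\alpha(\alpha+T^*T)^{-1}(T^*T)^{\beta/2}w$ gives the first term. By (4) and Lemma 1(i), $\rho^2+v_k\le(1+\|z\|^2_{\mathcal H})\operatorname{tr}(V_{\alpha+\tau}-V_\alpha)$ for every $k$. Now use (5). ∎

Under the hypotheses of [6], the middle term of (2) thus disappears. The last term becomes $o(\min\{1,\|\Sigma_n\|/\alpha_n\})$.

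## 4 Asymptotic Analysis

From now on, $\Sigma_n=\Sigma/n$ with $\Sigma$ fixed, as for the mean of $n$ i.i.d. curves, and $0<\alpha_n\to0$. We write $\Gamma_n=\alpha_n+\Sigma/n$.

The least favourable covariance in Theorem 1 changes with $n$, so that theorem does not yet show that a single $\Sigma$ can do harm. Let $\mathcal T$ be the complete metric space of nonnegative trace-class operators on $\mathcal Y$, with the trace norm. A property holds for *generic* $\Sigma$ if it holds outside a meagre subset of $\mathcal T$.

A generic $\Sigma$ is injective. Indeed, fix an orthonormal basis $(e_i)$. The operators that annihilate some $u$ with $\|u\|\le1$ and $|\langle u,e_i\rangle|\ge1/j$ form a closed set, by weak compactness, and this set has empty interior.

**Theorem 2** *Let $x_*\in\mathcal X$ be arbitrary.*

*(i) For any sequence $\varepsilon_n>0$, put*

$$\ell=\lim_{t\downarrow0}\limsup_{n\to\infty}\frac{\Phi_1(\alpha_n,t/n)}{\varepsilon_n}\in[0,\infty].$$

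*Then $\limsup_n\mathcal M(\alpha_n,\Sigma/n)/\varepsilon_n$ is at most $2\ell$ for every $\Sigma$, and at least $\ell/21$ for generic $\Sigma$. The same holds for $\mathcal P$ when $\Phi_1$ is replaced by $\Phi_1+\operatorname{tr}V_{\alpha_n}$.*

*(ii) The regularized posterior is consistent at $x_*$ for every $\Sigma\in\mathcal T$ if and only if*

$$b_{\alpha_n}\to0\qquad\text{and}\qquad\lim_{t\downarrow0}\limsup_{n\to\infty}\rho(\alpha_n,t/n)=0. \tag{6}$$

*If (6) fails, it is inconsistent for generic $\Sigma$. If $\|b_{\alpha_n}\|+\rho(\alpha_n,t/n)$ is unbounded for every $t>0$, then $\limsup\|b_{\Gamma_n}\|=\infty$ for generic $\Sigma$.*

The proof is in Appendix 6.1. We now use (6) to examine the two restrictions of [6].

### 4.1 The condition on the true value

**Theorem 3** *(i) If $z\in\mathcal H(\Omega_0)$, the regularized posterior is consistent for every $\Sigma$ and every positive sequence $\alpha_n\to0$.*

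*(ii) If $z\notin\mathcal H(\Omega_0)$, there are numbers $\underline\alpha_n>0$ with the following property. Whenever $\alpha_n\le\underline\alpha_n$ infinitely often, $\limsup\|b_{\Gamma_n}\|=\infty$ for generic $\Sigma$.*

*(iii) If $z\notin\mathcal H(\Omega_0)$, there is an injective $\Sigma\in\mathcal T$ such that, for Gaussian noise, the law of $\hat Y$ under $x_*$ is equivalent to the predictive law for every $n$. The exact posterior is then almost surely uniquely defined, and it concentrates at $x_0$ instead of $x_*$.*

*Proof:* Part (i) follows from Lemma 1.

For (ii), fix $\tau$ and let $\alpha\downarrow0$. By Lemma 1(i), $\|V_{\alpha+\tau}-V_\alpha\|\to\|V_\tau\|>0$ and $N_\alpha-N_{\alpha+\tau}\to\infty$. We can therefore choose $\underline\alpha_n$ so that $\rho(\alpha,n^{-2})\ge n$ for all $\alpha\le\underline\alpha_n$. Since $t/n\ge n^{-2}$ eventually, Theorem 2(ii) applies.

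Part (iii) is proved in Appendix 6.2. ∎

Florens and Simoni motivate regularization by the inconsistency of the exact posterior. Part (iii) establishes such inconsistency for every operator and prior satisfying Assumption 1. It occurs at true values that their theorem excludes.

### 4.2 The condition on the regularization parameter

**Theorem 4** *(i) Suppose $\liminf n^{2/3}\alpha_n>0$. For all $K$, $\Omega_0$, $\Sigma$ and $x_*$, the regularized posterior is consistent if and only if $b_{\alpha_n}\to0$. If $\Omega_0$ commutes with $K^*K$, it is consistent at every $x_*\in\mathcal X$.*

*(ii) Suppose $\liminf n^{2/3}\alpha_n=0$. There are $K$, $\Omega_0$ and $x_*$, with $\Omega_0$ commuting with $K^*K$, such that $\limsup\|b_{\Gamma_n}\|=\infty$ for generic $\Sigma$.*

*Proof:* (i) By Lemma 2(i), (5) and Lemma 1(i),

$$\|b_{\Gamma_n}-b_{\alpha_n}\|^2\le\frac{\|\Sigma\|^2\|\Omega_0\|}{n^2\alpha_n^3}\;\alpha_nN_{\alpha_n}\to0.$$

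In the commuting case $\Omega_0K^*K$ is positive and injective, so $b_\alpha=\alpha(\alpha+\Omega_0K^*K)^{-1}z\to0$ for every $z$.

(ii) Choose $n_l\uparrow\infty$ so that $a_l=\alpha_{n_l}$ satisfies $\max(a_l,n_l^2a_l^3)\le16^{-l}$. Take an orthonormal basis $(\varphi_l,\varphi_l')_{l\ge1}$ of $\mathcal X$ and an orthonormal family $(\psi_l,\psi_l')_{l\ge1}$ in $\mathcal Y$. Put $z=\sum_l2^{-l/2}\varphi_l'$ and

$$\Omega_0\varphi_l=2^{-l}\varphi_l,\quad K\varphi_l=(2^la_l)^{1/2}\psi_l,\qquad \Omega_0\varphi_l'=2^la_l\varphi_l',\quad K\varphi_l'=2^{-l/2}\psi_l'.$$

Assumption 1 holds, and $C$ has eigenvalue $a_l$ on both $\psi_l$ and $\psi'_l$. On these vectors $R_{a_l}-R_{a_l+\tau}$ has eigenvalue

$$d=\frac{\tau}{2a_l(2a_l+\tau)}\ge\frac16\min\Big(\frac\tau{a_l^2},\frac1{a_l}\Big).$$

Testing on $\varphi_l$ gives $\|V_{a_l+\tau}-V_{a_l}\|\ge2^{-l}a_ld$. The coordinate of $y$ on $\psi_l'$ gives $N_{a_l}-N_{a_l+\tau}\ge4^{-l}d$. With $\tau=t/n_l$ we obtain $\rho^2(a_l,t/n_l)\ge2^l\min(t^2,1)/36$, and Theorem 2(ii) applies. ∎

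### 4.3 A result of prior consistency

Florens and Simoni stress that their prior almost never generates a value covered by their theorem. For fixed $\Sigma$ and monotone $\alpha_n$, the set where consistency actually holds has prior probability one.

**Theorem 5** *Fix $\Sigma\in\mathcal T$ and let $\alpha_n$ be nonincreasing.*

*(i) For every $m$, $\int\sup_{n\ge m}\|b_{\Gamma_n}\|^2\,d\mu(x_*)\le4\operatorname{tr}V_{\Gamma_m}$. Hence the regularized posterior is consistent at $\mu$-almost every $x_*$.*

*(ii) Suppose also that $\alpha_n\le c\,\alpha_{2n}$ for all $n$, and that $U=\bar U_n$ is the mean of the first $n$ terms of a centered i.i.d. sequence with covariance $\Sigma$. Then*

$$\mathbb E\sup_{n\ge m}\|A_{\Gamma_n}\bar U_n\|^2\le c'\operatorname{tr}V_{\Gamma_m},$$

*where $c'$ depends only on $c$. Hence, at every $x_*$ where consistency holds in probability, it holds almost surely.*

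The proof is in Appendix 6.3. Part (i) is compatible with Theorem 3(ii) because its exceptional set depends on $\Sigma$.

### 4.4 An alternative regularized solution

A second regularization term removes every condition on the true value while keeping the prior. We claim consistency only for this variant, without a rate.

**Proposition 1** *Put $\kappa_n=(\alpha_n+\|\Sigma\|/n)^{1/2}$ and $\gamma_n=\kappa_n+\|\kappa_n(\kappa_n+K^*K)^{-1}\Omega_0^{1/2}\|^2$. The distribution built from $\Gamma=\alpha_n+\gamma_nKK^*+\Sigma/n$ is consistent at every $x_*\in\mathcal X$.*

*Proof:* Since $K$ is injective and $\Omega_0^{1/2}$ is compact, $\gamma_n\to0$. The operator $A=(\kappa_n+K^*K)^{-1}K^*$ satisfies $\|AK\|\le1$ and $\|A\|^2\le1/(4\kappa_n)$. Inserting it in (3) gives $\|V_\Gamma\|\le2\gamma_n$.

By Lemma 1(ii), $\gamma_n\|A_\Gamma K\|^2\le\|V_\Gamma\|$. The linear maps $z\mapsto b_\Gamma$ therefore have norm at most $1+\sqrt2$. They tend to zero on the dense subspace $\mathcal H(\Omega_0)$, hence everywhere. Lemma 1(iii) concludes. ∎

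## 5 The case with an operator linked to the prior

We now restrict the pair $(K,\Omega_0)$ and leave the noise covariance arbitrary.

**Assumption 3** *For some $a>0$, $\|Kx\|\asymp\|\Omega_0^{a/2}x\|$ on $\mathcal X$. The ordered eigenvalues of $\Omega_0$ satisfy $\inf_j\lambda_{j+1}/\lambda_j>0$.*

Let $\mathcal X_r=\mathcal R(\Omega_0^{r/2})$ with norm $\|z\|_r=\|\Omega_0^{-r/2}z\|$. Thus $\mathcal X_0=\mathcal X$ and $\mathcal X_1=\mathcal H(\Omega_0)$.

**Theorem 6** *Let Assumption 3 hold and let $0\le r<1$.*

*(i) Uniformly in $\alpha,\tau\in(0,1]$,*

$$\sup_{\|z\|_r\le1}\big(\|b_\alpha\|^2+\rho^2(\alpha,\tau)\big)\asymp\Big(\frac{\alpha+\tau}{\alpha^{1-r}}\Big)^{1/(1+a)}.$$

*(ii) The regularized posterior is consistent for all $z\in\mathcal X_r$ and all $\Sigma\in\mathcal T$ if and only if $\liminf n^{1/(1-r)}\alpha_n>0$.*

*(iii) Uniformly in $\tau\in(0,1]$,*

$$\inf_{0<\alpha\le1}\ \sup_{\|z\|_r\le1,\ \operatorname{tr}\Sigma_n\le\tau}\mathcal M(\alpha,\Sigma_n)\asymp\tau^{r/(1+a)}.$$

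*The choice $\alpha=\tau$ attains this order for each such $r$.*

The proof is in Appendix 6.4.

**Example: a constant function.** On $L^2[0,1]$, let $K$ have kernel $s\wedge t$, as in the simulations of [6]. Take Brownian motion as the prior, so that $x_0=0$, $\Omega_0=K$ and $\lambda_j\asymp j^{-2}$. Let $x_*\equiv1$, whose coordinates satisfy $z_j^2=2\lambda_j$.

Here $b_\alpha\to0$ by commutativity, and $C$ has eigenvalues $\lambda_j^3$. For $\alpha,\tau\le1$,

$$\|V_{\alpha+\tau}-V_\alpha\|\asymp\tau(\alpha+\tau)^{-2/3},\qquad N_\alpha-N_{\alpha+\tau}=\sum_j\frac{2\tau\lambda_j^3}{(\alpha+\lambda_j^3)(\alpha+\tau+\lambda_j^3)}\asymp\frac{\tau\,\alpha^{-1/6}}{\alpha+\tau}.$$

Thus $\rho^2\asymp(\tau^2/\alpha)^{1/6}$ for $\alpha\le\tau$, and $\rho^2\lesssim\alpha^{1/6}$ otherwise. By (6), the constant function is recovered under every $\Sigma$ if and only if $\liminf n^2\alpha_n>0$.

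## 6 Appendix

### 6.1 Proof of Theorem 2

Fix $t>0$. Write $p_n=\|V_{\alpha_n+t/n}-V_{\alpha_n}\|$ and $q_n=N_{\alpha_n}-N_{\alpha_n+t/n}$. Let $\rho_n$, $v_n$ and $\Phi_n$ be the values of $\rho$, $v_1$ and $\Phi_1$ at $(\alpha_n,t/n)$.

*Step 1: terms of order $1/n$ are negligible.* We have $np_n=t\|FR_{\alpha_n}^{1/2}R_{\alpha_n+t/n}^{1/2}\|^2$. Let $u\ne0$ be a finite combination of eigenvectors of $C$ with positive eigenvalues. Then $FR_{\alpha_n}^{1/2}R_{\alpha_n+t/n}^{1/2}Cu\to Fu$. Since $Cu=KFu$,

$$\liminf np_n\ge t\,\|Fu\|^2/\|KFu\|^2.$$

These vectors $Fu$ span an infinite-dimensional space, on which the compact operator $K$ is not bounded below. Hence $np_n\to\infty$.

By Lemma 2(ii) and (4), $\Phi_n\ge v_n\ge p_n$, so $1/n=o(\Phi_n)$. Also $q_n/n=\rho_n^2/(np_n)=o(\Phi_n)$. Therefore

$$\big(p_n+O(1/n)\big)\big(q_n+O(1/n)\big)=\rho_n^2+o(\Phi_n). \tag{7}$$

*Step 2: harmless covariances.* Let $P$ be the projection onto $\mathcal N(C)$, and put $G=C^2+P$. For $\gamma>0$ and $\lambda\ge0$, the operator $R_\gamma-R_{\gamma+\lambda G}$ commutes with $P$. It lies between $0$ and $\lambda$ on $\mathcal N(C)^\perp$, which contains $y$ and the range of $F^*$. Hence

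$$\operatorname{tr}(V_{\gamma+\lambda G}-V_\gamma)\le\lambda\|F\|_{HS}^2,\qquad N_\gamma-N_{\gamma+\lambda G}\le\lambda\|y\|^2. \tag{8}$$

*Step 3: upper bound.* Let $\Sigma\in\mathcal T$. Let $Q$ project onto finitely many leading eigenvectors of $C$, and put $Q'=I-P-Q$. Take the rank of $Q$ so large that $\Sigma'=3Q'\Sigma Q'$ has trace at most $t$. For some $L<\infty$,

$$\Sigma\le3(P\Sigma P+Q\Sigma Q+Q'\Sigma Q')\le LG+\Sigma'\le LG+t.$$

Apply Lemma 2(i) with $\Gamma=\alpha_n$ and $\Lambda=(t+LG)/n$. By (8) and (7),

$$\|b_{\Gamma_n}-b_{\alpha_n}\|^2\le\rho_n^2+o(\Phi_n).$$

Next, $\Sigma'$ commutes with $P$, and on $\mathcal N(C)^\perp$

$$\alpha_n+C+(LG+\Sigma')/n\le(1+L\|C\|/n)(\alpha_n+C+\Sigma'/n).$$

Invert this inequality and use $FR_\Gamma F^*\le\Omega_0$. With (4), this gives

$$\operatorname{tr}V_{\Gamma_n}\le\operatorname{tr}V_{\alpha_n+\Sigma'/n}+L\|C\|\operatorname{tr}\Omega_0/n\le\operatorname{tr}V_{\alpha_n}+v_n+o(\Phi_n).$$

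By Lemma 2(iii), the variance is at most $\operatorname{tr}(V_{\Gamma_n}-V_{\alpha_n})$. Thus

$$\mathcal M\le\mathcal P-\operatorname{tr}V_{\alpha_n}\le(2+o(1))\Phi_n.$$

Letting $n\to\infty$ and then $t\downarrow0$ proves the upper bounds in (i).

*Step 4: lower bound near a harmless covariance.* Let $\mathcal T_0$ be the set of $\Sigma_0\in\mathcal T$ with $\Sigma_0\le LG$ for some $L$. It contains the compression of any $\Sigma\in\mathcal T$ to finitely many vectors of an eigenbasis of $C$, so it is dense.

Fix $\Sigma_0\in\mathcal T_0$ and put $\Gamma=\alpha_n+\Sigma_0/n$. Define

$$m_n=\sup\big\{\mathcal M(\alpha_n,(\Sigma_0+\Sigma')/n):\ \Sigma'\ge0,\ \operatorname{tr}\Sigma'\le t\big\}.$$

By (8), both $\operatorname{tr}(V_\Gamma-V_{\alpha_n})$ and $N_{\alpha_n}-N_\Gamma$ are $O(1/n)$. We bound the three terms of $\Phi_n$ in turn.

First, Lemma 2(i) gives $\|b_\Gamma-b_{\alpha_n}\|=O(1/n)$. Hence $\|b_{\alpha_n}\|^2\le m_n+o(\Phi_n)$.

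Second, monotonicity gives

$$\|V_{\Gamma+t/n}-V_\Gamma\|\ge p_n-O(1/n),\qquad N_\Gamma-N_{\Gamma+t/n}\ge q_n-O(1/n).$$

Lemma 2(ii) with $\Lambda=t/n$, together with (7), then yields $\rho_n^2\le16m_n+o(\Phi_n)$.

Third, by (4) and monotonicity, some $\Sigma'\ge0$ of trace at most $t$ has $\operatorname{tr}(V_{\Gamma+\Sigma'/n}-V_\Gamma)\ge v_n-O(1/n)$. Lemma 2(iii) yields $v_n\le4m_n+o(\Phi_n)$.

Adding these bounds gives $m_n\ge(1-o(1))\Phi_n/21$. Since $\Phi_1$ is nondecreasing in $\tau$, it follows that $\limsup m_n/\varepsilon_n\ge\ell/21$.

*Step 5: category.* For an integer $j$ and a rational $c<\ell/21$, let

$$O_{j,c}=\{\Sigma\in\mathcal T:\ \mathcal M(\alpha_n,\Sigma/n)>c\,\varepsilon_n\text{ for some }n\ge j\}.$$

This set is open, because $\mathcal M(\alpha,\cdot)$ is continuous for $\alpha>0$. By Step 4, it contains a point within distance $t$ of each $\Sigma_0\in\mathcal T_0$, for every $t>0$. It is therefore dense.

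The intersection of these countably many sets has a meagre complement, and the lower bound in (i) holds on it. The same argument applies to $\mathcal P$, since $\mathcal P\ge\mathcal M+\operatorname{tr}V_{\alpha_n}$.

For (ii), take $\varepsilon_n=1$. Both $v_n$ and the variance tend to zero by (4) and Lemma 1. So $\ell=0$ is equivalent to (6), and $\limsup\mathcal M=\limsup\|b_{\Gamma_n}\|^2$. The assertions now follow from (i) and Lemma 1(iii). ∎

### 6.2 Proof of Theorem 3(iii)

We use two standard facts.

(a) For a covariance $\Xi$, a vector $u$ lies in $\mathcal H(\Xi)=\mathcal R(\Xi^{1/2})$ exactly when $\langle\psi,u\rangle^2\le c\langle\psi,\Xi\psi\rangle$ for some $c$ and all $\psi$. Translation by such a vector changes a Gaussian law with covariance $\Xi$ into an equivalent law (Cameron–Martin; see [3]).

(b) For centered jointly Gaussian elements of Hilbert spaces, the conditional law of one given the other is Gaussian with constant covariance. Its mean is a measurable map that is linear on a subspace of full measure (Mandelbaum (1984) [14]).

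We begin with the classical construction of a subspace of full measure that avoids $z$ [3]. By (a), there are $f_j\in\mathcal X$ with $\langle f_j,z\rangle=1$ and $\langle f_j,\Omega_0f_j\rangle\le2^{-j}$. Let $\mathcal Z$ be the Hilbert space of those $u\in\mathcal X$ for which

$$\|u\|_{\mathcal Z}^2=\|u\|^2+\sum_j\langle f_j,u\rangle^2<\infty .$$

Then $z\notin\mathcal Z$, while $x-x_0\in\mathcal Z$ for $\mu$-almost every $x$. Moreover, $\Omega_0^{1/2}$ is bounded from $\mathcal X$ to $\mathcal Z$.

The restriction $K_1:\mathcal Z\to\mathcal Y$ of $K$ is Hilbert–Schmidt. Choose $\Sigma_2\in\mathcal T$ that is injective on $\mathcal N(K^*)$ and zero on its orthogonal complement, and put $\Sigma_1=K_1K_1^*+\Sigma_2$. The space $\mathcal H(\Sigma_1)=K\mathcal Z\oplus\mathcal H(\Sigma_2)$ is dense in $\mathcal Y$ and does not contain $y$. Also $C\le c\Sigma_1$ for some $c$.

Take $\Sigma=\Sigma_1+y\otimes y$, which is injective. The space $\mathcal H(\Sigma)$ contains $y$, and it contains $K(x-x_0)$ for $\mu$-almost every $x$. By (a), the sampling law under $x_*$ and the predictive law are both equivalent to the sampling law under $x_0$. It therefore suffices to study one version of the posterior.

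Write $U=W+\zeta y$, where $W\sim\mathcal N(0,\Sigma_1/n)$ and $\zeta\sim\mathcal N(0,1/n)$ are independent. By (a), choose $\psi_j$ with $\langle\psi_j,y\rangle=1$ and $\langle\psi_j,\Sigma_1\psi_j\rangle\le2^{-j}$. Define

$$\xi=\lim_j\langle\psi_j,\hat Y-Kx_0\rangle,\qquad\tilde Y=\hat Y-Kx_0-\xi y.$$

In the Bayesian experiment, almost surely $\xi=\zeta$ and $\tilde Y=K(x-x_0)+W$. Since $\zeta$ is independent of $(x,W)$, the posterior depends on $\tilde Y$ alone. By (b), it has the form $\mathcal N(x_0+A\tilde Y,V)$. Comparing its mean with the linear rule $A_\gamma$, where $\gamma=\|\Sigma_1\|/n$, and using (3), we get $\operatorname{tr}V\le\operatorname{tr}V_\gamma\to0$.

By (a), the law of $W$ is equivalent to the predictive law of $\tilde Y$. So $W$, and then $K(x-x_0)$, lie almost surely in the subspace on which $A$ is linear. Hence $x-x_0-A\tilde Y$ is the sum of the independent symmetric terms $(I-AK)(x-x_0)$ and $-AW$. It follows that $\mathbb E\|AW\|^2\le\operatorname{tr}V$.

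Under $x_*$, we have $\xi=1+\zeta$ and $\tilde Y=W$. The expected second moment of the posterior about $x_0$ is thus at most $2\operatorname{tr}V$, which tends to zero. ∎

### 6.3 Proof of Theorem 5

Write $A_n$, $V_n$ and $b_n$ for the quantities indexed by $\Gamma_n$.

(i) Let $z\sim\mathcal N(0,\Omega_0)$, and let $g_1,g_2,\dots$ be independent Gaussian white noises on $\mathcal Y$, independent of $z$. Since $A_n$ is Hilbert–Schmidt,

$$e_n=(I-A_nK)z-\sum_{j\ge n}A_n(\Gamma_j-\Gamma_{j+1})^{1/2}g_j$$

is a Gaussian element of $\mathcal X$. For $n\le n'$, the identity $\Gamma_{n'}A_{n'}^*=KV_{n'}$ shows that the cross-covariance of $e_n$ and $e_{n'}$ is

$$(I-A_nK)V_{n'}+A_n\Gamma_{n'}A_{n'}^*=V_{n'}.$$

Thus $e_n-e_{n+1}$ is independent of $(e_j)_{j>n}$, and $(e_n)$ is a reverse martingale. Doob's inequality gives $\mathbb E\sup_{n\ge m}\|e_n\|^2\le4\operatorname{tr}V_m$.

Since $b_n=\mathbb E(e_n\mid z)$, Jensen's inequality gives the stated bound. Letting $m\to\infty$ shows that $b_n\to0$ for $\mu$-almost every $x_*$.

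(ii) Consider the block $m\le n\le2m$. Put

$$\Delta_1=(\alpha_m-\alpha_{2m})I,\qquad\Delta_2=\Sigma/(2m),\qquad\Delta=\Delta_1+\Delta_2=\Gamma_m-\Gamma_{2m}.$$

Then $\Delta\le\kappa^2\Gamma_m$, where $\kappa^2=\max(1-1/c,1/2)<1$. After complexifying the spaces, define

$$A(\omega)=F(\Gamma_m+C-\omega_1\Delta_1-\omega_2\Delta_2)^{-1},\qquad\omega\in\mathbb C^2.$$

Each $A_n$ in the block equals $A(\omega)$ for some $\omega\in[0,1]^2$.

By the Cauchy–Schwarz inequality, $\omega_1\Delta_1+\omega_2\Delta_2=\Delta^{1/2}J\Delta^{1/2}$ with $\|J\|\le\max_i|\omega_i|$. Also $\|\Delta^{1/2}R_{\Gamma_m}\Delta^{1/2}\|\le\kappa^2$. The Neumann series shows that $A(\omega)$ is holomorphic for $|\omega_i|<\kappa^{-2}$, and that

$$A(\omega)\Delta^{1/2}=A_m\Delta^{1/2}\big(I-J\Delta^{1/2}R_{\Gamma_m}\Delta^{1/2}\big)^{-1}.$$

On the torus $|\omega_1|=|\omega_2|=1/\kappa$, Lemma 2(iii) with $\Gamma=\Gamma_{2m}$ therefore gives

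$$\|A(\omega)\Delta^{1/2}\|_{HS}^2\le(1-\kappa)^{-2}\operatorname{tr}(V_m-V_{2m}).$$

By Cauchy's formula, $\|A_nu\|^2$ is at most $(1-\kappa)^{-4}$ times the average of $\|A(\omega)u\|^2$ over this torus. For fixed $\omega$, Doob's inequality applied to the partial sums gives

$$\mathbb E\max_{m\le n\le2m}\|A(\omega)\bar U_n\|^2\le\frac8m\|A(\omega)\Sigma^{1/2}\|_{HS}^2\le16\|A(\omega)\Delta^{1/2}\|_{HS}^2.$$

Hence

$$\mathbb E\max_{m\le n\le2m}\|A_n\bar U_n\|^2\le16(1-\kappa)^{-6}\operatorname{tr}(V_m-V_{2m}).$$

Summing over the blocks that start at $m,2m,4m,\dots$ proves the bound.

It follows that $A_n\bar U_n\to0$ almost surely. If consistency holds in probability, then $b_n\to0$ by Lemma 1(iii). So $\int\|x-x_*\|^2d\mu_{\alpha_n}^{\mathcal F}=\|A_n\bar U_n-b_n\|^2+\operatorname{tr}V_n$ tends to zero almost surely. ∎

### 6.4 Proof of Theorem 6

(i) Put $H=T^*T$ and $\theta=1/(1+a)$. Assumption 3 gives $H\asymp\Omega_0^{1+a}$ in the operator order. Following Natterer (1984) [16], we use the Löwner–Heinz inequality, by which powers in $[0,1]$ preserve this order. It gives $\Omega_0\asymp H^\theta$ and $\Omega_0^{1-r}\asymp H^{\theta(1-r)}$.

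By the min-max principle, the eigenvalues of $H$ are comparable to $\lambda_j^{1+a}$. So every number in $(0,2]$ is within a fixed factor of one of them.

Let $g(h)=\tau h/\{(\alpha+h)(\alpha+\tau+h)\}$. Then $V_{\alpha+\tau}-V_\alpha=\Omega_0^{1/2}g(H)\Omega_0^{1/2}$. The vectors $z=\Omega_0^{1/2}u$ are dense in $\mathcal X_r$, and for them

$$\|z\|_r\asymp\|H^{\theta(1-r)/2}u\|,\qquad N_\alpha-N_{\alpha+\tau}=\langle u,g(H)u\rangle,\qquad\|b_\alpha\|\asymp\|H^{\theta/2}\alpha(\alpha+H)^{-1}u\|.$$

Taking maxima over the eigenvalues $h$ of $H$, we obtain

$$\begin{aligned}
\|V_{\alpha+\tau}-V_\alpha\|&\asymp\max_hh^\theta g(h)\asymp\frac\tau{\alpha+\tau}(\alpha+\tau)^\theta,\\
\sup_{\|z\|_r\le1}(N_\alpha-N_{\alpha+\tau})&\asymp\max_hh^{-\theta(1-r)}g(h)\asymp\frac\tau{\alpha+\tau}\alpha^{-\theta(1-r)},\\
\sup_{\|z\|_r\le1}\|b_\alpha\|^2&\asymp\max_h\frac{\alpha^2h^{\theta r}}{(\alpha+h)^2}\asymp\alpha^{\theta r}.
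\end{aligned}$$

These orders are attained at $h\asymp\alpha+\tau$ in the first line and at $h\asymp\alpha$ in the other two. For $\alpha\ge\tau$ the third line dominates the product of the first two. For $\alpha\le\tau$ the product dominates. This proves (i).

(ii) Suppose that $n\alpha_n^{1-r}$ is bounded away from zero. By (i) and Lemma 2(i), the linear maps $z\mapsto b_{\Gamma_n}$ from $\mathcal X_r$ to $\mathcal X$ are uniformly bounded. They tend to zero on the dense subspace $\mathcal H(\Omega_0)$, hence on $\mathcal X_r$.

Otherwise, choose $t_n\to0$ such that $t_n/(n\alpha_n^{1-r})$ is unbounded. By (i), the continuous seminorms $z\mapsto\|b_{\alpha_n}\|+\rho(\alpha_n,t_n/n)$ on $\mathcal X_r$ have unbounded norms. By the Banach–Steinhaus theorem, they are unbounded at some $z\in\mathcal X_r$. Condition (6) fails at this $z$.

(iii) The lower bound follows from Theorem 1, part (i) and the inequality $\alpha+\tau\ge\alpha^{1-r}\tau^r$. For the upper bound take $\alpha=\tau$. Part (i) bounds the first two terms of $\Phi_1$ by a multiple of $\tau^{\theta r}$. The choice $A=A_\tau$ gives

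$$v_1(\tau,\tau)\le\tau\|A_\tau\|^2\lesssim\tau\max_h\frac{h^{1+\theta}}{(\tau+h)^2}\le\tau^\theta\le\tau^{\theta r}.\qquad∎$$
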